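# Sharp convergence criteria for a hierarchical fixed point algorithm with variational inequality and split equilibrium constraints: Hilbert spaces and finite-dimensional definable data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhao, Liu, and Sun proved strong convergence of an algorithm for a hierarchical fixed point problem, a system of variational inequalities, and a split equilibrium problem. They assumed that the hierarchical weight $\beta_n$ is negligible compared with the viscosity weight $\alpha_n$. We determine how far this assumption can be relaxed. For vanishing weights satisfying the usual divergence and variation conditions, with resolvent parameters bounded away from zero, the algorithm converges strongly for all admissible Hilbert space data if and only if a weighted mean of $\beta_n/\alpha_n$ has a finite limit. For finite-dimensional data definable in an o-minimal structure, convergence persists beyond this threshold. Suppose in addition that $\beta_n$ is nonincreasing, $1/\alpha_n$ has bounded increments, and the resolvent parameter is constant up to $o(\alpha_n)$. Then all bounded iterative sequences converge if and only if $g(\beta_n)/\alpha_n$ has a limit in $[0,\infty]$ for every positive definable $g(t)=O(t)$. No error bound is assumed, and the limit solves the hierarchical problem over the common solution set when $\beta_n/\alpha_n\to\infty$.

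**MSC:** 47H09; 47J20; 47J25; 03C64

**Keywords:** Hierarchical fixed point problem; Split equilibrium problem; System of variational inequalities; O-minimal structure; Strong convergence

## 1 Introduction

Throughout, $C_1$ and $C_2$ are nonempty closed convex subsets of real Hilbert spaces $H_1$ and $H_2$. We write $P_C$ for the metric projection onto $C$ and $\mathrm{Fix}(T)$ for the fixed point set of $T$. We are concerned with three problems.

**Problem 1** (Hierarchical fixed point problem (HFPP)) Given nonexpansive mappings $S,T:C_1\to C_1$, the problem of Moudafi and Maingé [15] asks for $x\in\mathrm{Fix}(T)$ with
$$\langle x-Sx,y-x\rangle\ge0,\quad\forall y\in\mathrm{Fix}(T).\tag{1}$$

**Problem 2** (Split equilibrium problem (SEP)) For $F_i:C_i\times C_i\to\mathbb R$, let $EP(F_i)$ be the set of $x\in C_i$ with $F_i(x,y)\ge0$ for all $y\in C_i$. Given a bounded linear operator $A:H_1\to H_2$, one seeks, as in Kazmi and Rizvi [10], a point of
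$$\Gamma=\{x\in EP(F_1):Ax\in EP(F_2)\}.\tag{2}$$

**Problem 3** (System of variational inequalities (SVI)) Given $B_i:C_1\to H_1$ and $\lambda_i>0$, one seeks $x_1^*,\dots,x_N^*\in C_1$ such that, with $x^*_{N+1}=x^*_1$,
$$\langle\lambda_iB_ix_i^*+x_{i+1}^*-x_i^*,x-x_{i+1}^*\rangle\ge0,\quad\forall x\in C_1,\ i=1,\dots,N.\tag{3}$$
The case $N=2$ is due to Ceng, Wang, and Yao [7]. The first components of the solutions are the fixed points of $G=P_{C_1}(I-\lambda_NB_N)\cdots P_{C_1}(I-\lambda_1B_1)$.

Put $\Theta=\Gamma\cap\mathrm{Fix}(G)\cap\mathrm{Fix}(T)$. In 2021, Zhao, Liu, and Sun [23] studied the algorithm
$$\begin{cases}
u_n=R_{r_n,F_1}\bigl(x_n+\gamma A^*(R_{r_n,F_2}-I)Ax_n\bigr),\\
y_n=Gu_n,\\
z_n=\beta_nSx_n+(1-\beta_n)y_n,\\
x_{n+1}=P_{C_1}\bigl[\alpha_n\rho Ux_n+(I-\alpha_n\mu F)Tz_n\bigr],
\end{cases}\tag{4}$$
where $R_{r,F_i}$ is the equilibrium resolvent, $U$ is Lipschitzian, and $F$ is Lipschitzian and strongly monotone. A related method had been given by Bnouhachem [4]. Theorem 3.1 of [23] gives strong convergence when $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\liminf r_n>0$, the three parameter sequences have bounded variation, and
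$$\beta_n\le\alpha_n,\qquad\beta_n/\alpha_n\to0.\tag{5}$$
Under (5) the limit does not depend on $S$. In general it therefore misses the set
$$\Omega=\{x\in\Theta:\langle x-Sx,y-x\rangle\ge0\ \ \forall y\in\Theta\}.$$
This is exactly the set of common solutions of Problems 1–3 whenever one exists (Lemma 2.4). To reach $\Omega$, one lets $\beta_n$ dominate $\alpha_n$.

For simpler schemes, other regimes than (5) have been studied. Cianciaruso et al. [8] and Yao, Cho, and Liou [22] allowed $\beta_n/\alpha_n$ to have a positive or infinite limit. For an infinite limit, and without further assumptions on the mappings, the conclusions concern weak cluster points. Maingé and Moudafi [12] obtained strong convergence from a Hölder error bound for $\mathrm{Fix}(T)$, with parameters tied to its exponent; see also [13]. Moudafi [14] used instead an assumption on the generated sequence.

In finite-dimensional hierarchical minimization, Cabot [6] and Solodov [16] showed that the distance to the solution set tends to zero. Convergence to a single point was obtained in [2, 6] from summability conditions linking the weights to the lower-level problem. Recently, Sulaver [17, 18] weakened the conditions on $r_n$ and the variation conditions for viscosity schemes without the mapping $S$. Those conditions are not our subject.

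We give two necessary and sufficient conditions in place of (5).

- For arbitrary Hilbert space data, under the parameter conditions (i) and (ii) of Sect. 2, the criterion is convergence of one scalar recursion (Theorem 3.1). This contains the theorem of [23]. It also shows that no such parameters with $\beta_n/\alpha_n\to\infty$ work for all data, even on compact subsets of the plane.
- For finite-dimensional definable data, under the stronger parameter condition (R), we obtain a much weaker criterion for the convergence of bounded iterative sequences (Theorems 3.2 and 3.3). It covers $\alpha_n=(n+2)^{-a}$ and $\beta_n=(n+2)^{-b}$ for all $0<b<a\le1$. The limit then lies in $\Omega$, whatever the error bound exponent of the problem may be.

To our knowledge both criteria are new. Summation by parts over windows is a device from stochastic approximation [11]. Tracking a regularization path of finite length goes back at least to Attouch and Cominetti [1]. Bolte, Gaubert, and Vigeral [5] used definability to get bounded variation of a one-parameter path of fixed points. Here there are two parameters, and they need not follow a definable curve.

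Section 2 contains the assumptions and auxiliary results, Sect. 3 the main theorems, and Sect. 4 a short conclusion.

## 2 Preliminaries

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. We call $f:C\times C\to\mathbb R$ an *equilibrium function* if, for all $x,y,z\in C$:

(A1) $f(x,x)=0$;

(A2) $f(x,y)+f(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;

(A4) $f(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** ([9]) *Let $f$ be an equilibrium function and $r>0$. For each $x\in H$ there is a unique $z=R_{r,f}x\in C$ with $f(z,y)+r^{-1}\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The mapping $R_{r,f}$ is firmly nonexpansive, and $\mathrm{Fix}(R_{r,f})=EP(f)$.*

The definition gives $R_{r,f}x=R_{r',f}\bigl(\frac{r'}rx+(1-\frac{r'}r)R_{r,f}x\bigr)$, and hence
$$\|R_{r,f}x-R_{r',f}x\|\le|1-r'/r|\,\|x-R_{r,f}x\|.\tag{6}$$

**Lemma 2.2** ([21]) *Let $a_n\ge0$ and $a_{n+1}\le(1-t_n)a_n+t_n\varepsilon_n+\delta_n$, where $t_n\in[0,1]$, $\sum t_n=\infty$, $\varepsilon_n\to0$, and $\sum|\delta_n|<\infty$. Then $a_n\to0$.*

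**Lemma 2.3** ([3] Demiclosedness principle) *If $V:C\to H$ is nonexpansive, $q_n\in C$, $q_n\rightharpoonup q$, and $q_n-Vq_n\to0$, then $q=Vq$.*

We call the data of (4) *admissible* if the following hold.

- $F_1,F_2$ are equilibrium functions, $A$ is bounded and linear, $\gamma>0$, and $\gamma\|A\|^2<2$.
- Each $B_i$ is $\xi_i$-inverse-strongly monotone and $0<\lambda_i<2\xi_i$.
- $F:C_1\to H_1$ is $k$-Lipschitzian and $\eta$-strongly monotone with $k\ge\eta>0$, and $U:C_1\to H_1$ is $\tau$-Lipschitzian.
- $\mu>0$, $\rho\ge0$, and $\rho\tau<\mu\eta$.
- $S,T:C_1\to C_1$ are nonexpansive, $\Theta\ne\emptyset$, and $x_0\in C_1$.

All data below are admissible. Put
$$D=\mu F-\rho U,\qquad E=I-S,\qquad\kappa=\tfrac12(\mu\eta-\rho\tau),\qquad\bar\alpha=\min\{1,2\kappa/(\mu k)^2\}.$$
Then $D$ is Lipschitzian and $2\kappa$-strongly monotone. For every nonexpansive $V$,
$$\langle(I-V)x-(I-V)y,x-y\rangle\ge\tfrac12\|(I-V)x-(I-V)y\|^2.\tag{7}$$
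In particular $E$ is monotone. Since $\Theta$ is closed and convex, for each $\sigma\in[0,\infty)$ there is a unique $w_\sigma\in\Theta$ with
$$\langle Dw_\sigma+\sigma Ew_\sigma,y-w_\sigma\rangle\ge0,\quad\forall y\in\Theta.\tag{8}$$
The set $\Omega=\mathrm{Fix}(P_\Theta S)$ is closed and convex, and it is nonempty if $\Theta$ is bounded. When $\Omega\ne\emptyset$, let $w_\infty$ be the unique point of $\Omega$ with $\langle Dw_\infty,y-w_\infty\rangle\ge0$ for all $y\in\Omega$.

The next lemma is the familiar paramonotonicity of $E$.

**Lemma 2.4** *Let $X\subset C_1$, and let $p\in X$ satisfy $\langle Ep,y-p\rangle\ge0$ for all $y\in X$. If $q\in X$ and $\langle Eq,q-p\rangle\le0$, then $\langle Eq,y-q\rangle\ge0$ for all $y\in X$. Consequently, if some point of $\Theta$ solves (1), then $\Omega$ is the set of all points of $\Theta$ that solve (1).*

*Proof* By (7), $0\ge\langle Eq,q-p\rangle\ge\langle Ep,q-p\rangle+\frac12\|Eq-Ep\|^2$. Thus $Eq=Ep$ and $\langle Ep,q-p\rangle=0$, which proves the first assertion. For the second, apply the first with $X=\mathrm{Fix}(T)$, a solution $p\in\Theta$ of (1), and $q\in\Omega$. □

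Write (4) as $x_{n+1}=\Phi_{\alpha_n,\beta_n,r_n}x_n$. The letter $M$ denotes constants that may change from line to line.

**Lemma 2.5** *Let $\alpha,\alpha'\in(0,\bar\alpha]$, $\beta,\beta'\in(0,1)$, and $r,r'\ge\underline r>0$. Then $\Phi_{\alpha,\beta,r}:C_1\to C_1$ is $(1-\kappa\alpha)$-Lipschitzian, and*
$$\|\Phi_{\alpha,\beta,r}p-p\|\le\alpha\|Dp\|+\beta\|Ep\|,\quad\forall p\in\Theta.\tag{9}$$
*For $x$ in a bounded subset of $C_1$,*
$$\|\Phi_{\alpha,\beta,r}x-\Phi_{\alpha',\beta',r'}x\|\le M\bigl(|\alpha-\alpha'|+|\beta-\beta'|+|r-r'|\bigr),\tag{10}$$
*where $M$ depends only on that subset, the data, and $\underline r$.*

*Proof* Let $Q_r=I-\gamma A^*(I-R_{r,F_2})A$. Since $I-R_{r,F_2}$ is firmly nonexpansive,
$$\|Q_rx-Q_ry\|^2\le\|x-y\|^2-\gamma(2-\gamma\|A\|^2)\|(I-R_{r,F_2})Ax-(I-R_{r,F_2})Ay\|^2.\tag{11}$$
Each of the $2N$ factors $J$ of $G$ satisfies
$$\|Jx-Jy\|^2\le\|x-y\|^2-c\|(x-y)-(Jx-Jy)\|^2\tag{12}$$
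with $c=\min\{1,\min_i(2\xi_i/\lambda_i-1)\}>0$. Hence $T(\beta S+(1-\beta)GR_{r,F_1}Q_r)$ is nonexpansive. The Lipschitz constant of $I-\alpha\mu F$ is at most
$$\sqrt{1-2\alpha\mu\eta+\alpha^2\mu^2k^2}\le1-\alpha\mu\eta+\tfrac12\alpha^2\mu^2k^2\le1-\alpha(\rho\tau+\kappa).$$
This proves the first assertion.

For the input $p\in\Theta$, the third line of (4) produces $p-\beta Ep$, and (9) follows.

Finally, for bounded inputs all intermediate points of (4) are bounded uniformly in the parameters, as one sees by comparison with a point of $\Theta$. Changing one parameter at a time and using (6) gives (10). □

**Lemma 2.6** *Let $\alpha_j,\beta_j\in(0,1)$ tend to zero, and let $\underline r=\inf r_j>0$. Let $\{q_j\}\subset C_1$ be bounded, put $q_j^+=\Phi_{\alpha_j,\beta_j,r_j}q_j$, and suppose that $q_j^+-q_j\to0$. Then every weak cluster point of $\{q_j\}$ lies in $\Theta$, and for each $p\in\Theta$,*
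$$\|q_j^+-p\|^2\le\|q_j-p\|^2-2\langle\alpha_jDq_j+\beta_jEq_j,q_j-p\rangle+o(\alpha_j+\beta_j).\tag{13}$$

*Proof* We omit the index $j$ and put $v=Q_rq$, $u=R_{r,F_1}v$, $y=Gu$, and $z=\beta Sq+(1-\beta)y$. These points are bounded, and
$$\|q^+-Ty\|\le\alpha\|\rho Uq-\mu FTz\|+\beta\|Sq-y\|\to0.$$
So $q-Ty\to0$.

Apply (12) to the successive images of $u$ and $p$ under the factors of $G$. The $2N$ difference vectors sum to $u-y$. Together with (11) and the firm nonexpansiveness of $R_{r,F_1}$, this gives
$$\gamma(2-\gamma\|A\|^2)\|(I-R_{r,F_2})Aq\|^2+\|v-u\|^2+\frac c{2N}\|u-y\|^2\le\|q-p\|^2-\|Ty-p\|^2\to0.$$
Thus each of $v,u,y,z,Tz$ differs from $q$ by $o(1)$. It follows that $q-Tq$, $q-Gq$, $q-R_{r,F_1}q$, and $(I-R_{r,F_2})Aq$ tend to zero. By (6), the last two limits also hold with $\underline r$ in place of $r$. Lemma 2.3 gives the first assertion.

Since $z-p=\beta(q-p)+(1-\beta)(y-p)-\beta Eq$ and $\|y-p\|\le\|q-p\|$,
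$$\|z-p\|^2\le\|q-p\|^2-2\beta\langle Eq,z-p\rangle.$$
The projection inequality $\|q^+-p\|^2\le\langle Tz-p-\alpha(\mu FTz-\rho Uq),q^+-p\rangle$ gives
$$\|q^+-p\|^2\le\|z-p\|^2-2\alpha\langle\mu FTz-\rho Uq,q^+-p\rangle.$$
Add these inequalities. Replacing $z$, $Tz$, and $q^+$ by $q$ in the inner products costs $o(\alpha+\beta)$ and yields (13). □

From now on $\alpha_n,\beta_n\in(0,1)$ and $r_n>0$. Our basic conditions are:

(i) $\alpha_n\to0$, $\beta_n\to0$, $\sum\alpha_n=\infty$, and $\liminf r_n>0$;

(ii) $|\alpha_n-\alpha_{n-1}|+|\beta_n-\beta_{n-1}|+|r_n-r_{n-1}|\le\varepsilon_n\alpha_n+\delta_n$, where $\varepsilon_n\to0$ and $\sum|\delta_n|<\infty$.

Define
$$s_0=0,\qquad s_{n+1}=(1-\alpha_n)s_n+\beta_n.\tag{14}$$
Then $s_n$ is a combination of the ratios $\beta_j/\alpha_j$, $j<n$, with weights $\alpha_j\prod_{i=j+1}^{n-1}(1-\alpha_i)$. Under (i), each weight tends to zero as $n\to\infty$, and their sum tends to one. So $\beta_n/\alpha_n\to\sigma\in[0,\infty]$ implies $s_n\to\sigma$.

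**Lemma 2.7** *Assume (i), and let the sequence generated by (4) converge strongly to $w$. Then $w\in\Theta$. If $\{s_n\}$ is unbounded, then $w\in\Omega$.*

*Proof* Lemma 2.6 gives $w\in\Theta$. Suppose that $c=\langle Ew,w-p\rangle>0$ for some $p\in\Theta$, and put $a_n=\|x_n-p\|^2$. By (13), $a_{n+1}\le(1-\alpha_n)a_n+M\alpha_n-c\beta_n$ for large $n$. Therefore
$$a_{n+1}+cs_{n+1}\le(1-\alpha_n)(a_n+cs_n)+M\alpha_n,$$
and $\{s_n\}$ is bounded. □

We next recall some notions from [19, 20]. An *o-minimal structure* is a family of Boolean algebras of subsets of the spaces $\mathbb R^d$. It contains the semialgebraic sets, is stable under products and coordinate projections, and its subsets of $\mathbb R$ are finite unions of points and intervals. Its members, and the mappings whose graphs are members, are called *definable*. The semialgebraic sets form one example. A larger one contains the exponential function and all globally subanalytic sets. Any set described by a first-order formula in definable objects is definable.

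Fix an o-minimal structure. Let $\mathcal G$ be the set of definable functions $g:(0,\delta)\to(0,\infty)$, where $\delta>0$ may depend on $g$. We use the following consequences of the monotonicity, cell decomposition, and uniform finiteness theorems.

**Lemma 2.8** ([19, 20])

(B1) *A definable real function on $(0,\delta)$ is monotone and $C^1$ on some $(0,\delta')$, with definable derivative. In particular, it has a limit in $[-\infty,\infty]$ at $0$.*

(B2) *For each definable $X\subset(0,\infty)^2$ there are $g_1,\dots,g_m\in\mathcal G$ and $\delta>0$ such that, for $\beta<\delta$, membership of $(\alpha,\beta)$ in $X$ depends only on the signs of the numbers $\alpha-g_i(\beta)$.*

(B3) *For each definable $f:(0,\bar\alpha]\times(0,1)\to\mathbb R$ there is an integer $m$ such that, for every $\alpha$, the interval $(0,1)$ splits into at most $m$ points and intervals on each of which $f(\alpha,\cdot)$ is monotone.*

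Admissible data are called *definable* if $H_1,H_2$ are finite-dimensional Euclidean spaces and $C_i,F_i,B_i,F,U,S,T$ are definable. For such data we use the following condition.

(R) $\alpha_n\to0$ and $|1/\alpha_{n+1}-1/\alpha_n|\le\ell$ for some $\ell\ge1$; $\{\beta_n\}$ is nonincreasing with limit $0$; and $r_n=r+o(\alpha_n)$ for some $r>0$.

Condition (R) implies (i) and (ii), because $1/\alpha_n\le1/\alpha_0+\ell n$ and $|\alpha_n-\alpha_{n-1}|\le\ell\alpha_n\alpha_{n-1}$.

Let $\mathbb B$ be either $H_1$ or a closed ball that is centered at a point of $C_1$ and contains every $x_n$. Then $P_{\mathbb B}$ maps $C_1$ into itself, and $x_{n+1}=P_{\mathbb B}\Phi_{\alpha_n,\beta_n,r_n}x_n$. For $\alpha\le\bar\alpha$ and $r$ as in (R), let $\pi(\alpha,\beta)$ be the unique fixed point of the contraction $P_{\mathbb B}\Phi_{\alpha,\beta,r}$. Projections, resolvents, and fixed points are described by first-order formulas, so $\pi$ is definable when the data are.

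**Lemma 2.9** *Let the data be definable and assume (R). Suppose that the points $\pi(\alpha,\beta_j)$, for large $j$ and $\alpha_j/2\le\alpha\le2\alpha_j$, form a bounded set. For $0<\varepsilon\le1/(2\ell)$, put*
$$n^*=n+\lceil\varepsilon/\alpha_n\rceil,\qquad J_n=\{n,\dots,n^*-1\},\qquad\zeta_j=\pi(\alpha_n,\beta_j)\quad(j\in J_n).$$
*There is $M$, independent of $\varepsilon$, such that for all sufficiently large $n$ and all $j\in J_n$,*
$$|\alpha_n/\alpha_j-1|\le\ell\varepsilon,\qquad\tfrac23\varepsilon\le\sum_{i\in J_n}\alpha_i\le3\varepsilon,\tag{15}$$
$$\|x_{j+1}-\zeta_j\|\le(1-\kappa\alpha_j)\|x_j-\zeta_j\|+M\varepsilon\alpha_j,\tag{16}$$
$$\sum_{i=n}^{n^*-2}\|\zeta_{i+1}-\zeta_i\|\le M\operatorname{diam}\{\zeta_i:i\in J_n\}.\tag{17}$$

*Proof* We have $|1/\alpha_j-1/\alpha_n|\le\ell(j-n)\le\ell\varepsilon/\alpha_n$. Hence $\frac23\alpha_n\le\alpha_j\le2\alpha_n$, and (15) holds once $\alpha_n\le\varepsilon/2$.

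By (10), the mapping $P_{\mathbb B}\Phi_{\alpha_j,\beta_j,r_j}$ moves $\zeta_j$ by at most $M(|\alpha_j-\alpha_n|+|r_j-r|)$. For large $n$ this is at most $M(\ell+1)\varepsilon\alpha_j$, which gives (16).

Since $\{\beta_j\}$ is monotone, (B3) splits each coordinate of $(\zeta_j)_{j\in J_n}$ into a uniformly bounded number of monotone runs. This gives (17). □

Our counterexamples use the following *reduced data*: $0\in C_1$, $C_2=H_2=H_1$, $A=F=I$, $\gamma=\mu=1$, and $F_1,F_2,B_i,U$ all zero. Then $\Theta=\mathrm{Fix}(T)$, and (4) becomes
$$x_{n+1}=(1-\alpha_n)T\bigl(\beta_nSx_n+(1-\beta_n)x_n\bigr).\tag{18}$$

## 3 Main results

**Theorem 3.1** *Let the parameter sequences satisfy (i) and (ii). The following are equivalent.*

(a) *The sequence $\{s_n\}$ of (14) has a finite limit $\sigma$.*

(b) *For all admissible data, the sequence generated by (4) converges strongly.*

(c) *For all admissible data with $H_1=\mathbb R^2$ and $C_1$ compact, the sequence generated by (4) converges.*

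*When these hold, the limit is the solution $w_\sigma$ of (8).*

*Proof* Clearly (b) implies (c). Steps 1 and 2 prove that (a) implies $x_n\to w_\sigma$. Steps 3 and 4 prove that (c) implies (a).

*Step 1.* We show that $\{x_n\}$ is bounded and $x_{n+1}-x_n\to0$.

For $p\in\Theta$ and large $n$, Lemma 2.5 gives
$$\|x_{n+1}-p\|\le(1-\kappa\alpha_n)\|x_n-p\|+M(\alpha_n+\beta_n).\tag{19}$$
Since $\beta_n=s_{n+1}-s_n+\alpha_ns_n$, the numbers $d_n=\|x_n-p\|-Ms_n$ satisfy
$$d_{n+1}\le(1-\kappa\alpha_n)d_n+M\alpha_n(1+s_n).$$
So $\{d_n\}$ is bounded above, and $\{x_n\}$ is bounded. By Lemma 2.5 and (ii),
$$\|x_{n+1}-x_n\|\le(1-\kappa\alpha_n)\|x_n-x_{n-1}\|+M(\varepsilon_n\alpha_n+\delta_n)$$
for large $n$. Lemma 2.2 gives $x_{n+1}-x_n\to0$. Thus Lemma 2.6 applies to $\{x_n\}$.

*Step 2.* We show that $a_n=\|x_n-w\|^2\to0$, where $w=w_\sigma$.

Fix $\varepsilon>0$. The set $\Theta-\Theta$ is convex and symmetric, so its linear span $Y$ consists of the vectors $\lambda(p-q)$ with $\lambda\ge0$ and $p,q\in\Theta$. All weak cluster points of $\{x_n\}$ lie in $\Theta$. Hence $\langle v,x_n-w\rangle\to0$ for $v\in Y^\perp$, and $\liminf\langle Dw+\sigma Ew,x_n-w\rangle\ge0$.

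Approximating the projection of $Ew$ onto $\overline Y$ by an element of $Y$, we find $\lambda,p,q$ such that $h_n=\lambda\langle p-q,x_n-w\rangle$ satisfies, for large $n$,
$$|\langle Ew,x_n-w\rangle-h_n|\le\varepsilon,\qquad\langle Dw,x_n-w\rangle\ge-\sigma h_n-(1+\sigma)\varepsilon.$$
By (13), the strong monotonicity of $D$, and the monotonicity of $E$, we get for large $n$
$$a_{n+1}\le(1-\kappa\alpha_n)a_n-2(\beta_n-\sigma\alpha_n)h_n+(3+2\sigma)\varepsilon(\alpha_n+\beta_n).\tag{20}$$

Split the indices into consecutive windows $[n_i,n_{i+1})$ on which $1\le\sum\alpha_n\le2$. On each window $\sum\beta_n\le3\sup_js_j$. By (19), the positive increments of the bounded sequence $\|x_n-p\|^2$ have uniformly bounded sums on the windows. Its total variations on the windows are therefore uniformly bounded, and the same holds for $q$. Since
$$2h_n=\lambda\bigl(\|x_n-q\|^2-\|x_n-p\|^2\bigr)+\text{const},$$
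the bounded sequence $\{h_n\}$ also has uniformly bounded variation on the windows.

Put $e_n=s_n-\sigma$. Then $e_n\to0$ and $\beta_n-\sigma\alpha_n=e_{n+1}-e_n+\alpha_ne_n$. For a given window, let
$$b_n=2\sum_{j=n_i}^{n-1}(\beta_j-\sigma\alpha_j)h_j,\qquad n_i\le n\le n_{i+1}.$$
Summation by parts shows that $\omega_i=\max_{n_i\le n\le n_{i+1}}|b_n|\to0$. From (20),
$$a_{n+1}+b_{n+1}\le(1-\kappa\alpha_n)(a_n+b_n)+\kappa\alpha_n\omega_i+(3+2\sigma)\varepsilon(\alpha_n+\beta_n).$$
Iterating within the window gives
$$a_n\le a_{n_i}\prod_{j=n_i}^{n-1}(1-\kappa\alpha_j)+(1+2\kappa)\omega_i+M_0\varepsilon,\qquad n_i\le n\le n_{i+1},$$
where $M_0=(3+2\sigma)(2+3\sup_js_j)$ does not depend on $\varepsilon$. For $n=n_{i+1}$ the product is at most $e^{-\kappa}$. Hence
$$\limsup_{n\to\infty}a_n\le\frac{M_0\varepsilon}{1-e^{-\kappa}}+M_0\varepsilon.$$
Letting $\varepsilon\downarrow0$ proves that $x_n\to w_\sigma$.

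*Step 3.* We show that (c) forces $\{s_n\}$ to be bounded.

Suppose that (c) holds and $\{s_n\}$ is unbounded. Take reduced data with $C_1=[-1,1]\times[0,2]$, $Sx=P_{C_1}(x+(0,1))$, and $x_0=0$. For $j\ge1$, let $K_j$ be the triangle with vertices $(\pm1,0)$ and $p_j=((-1)^j/2,3^{-j})$. Then $K_{j+1}\subset K_j$.

Starting with $c_1=1/2$ and $m_0=0$, we choose positive numbers $c_j\le2^{-j}$ and integers $m_j$ recursively. Given $c_1,\dots,c_l$, put
$$T_l=I-\sum_{j=1}^lc_j(I-P_{K_j}).$$
This convex combination is a nonexpansive self-mapping of $C_1$ with fixed point set $K_l$. On $K_l$ we have $E=(0,-1)$, so the corresponding set $\Omega$ is $\{p_l\}$. By (c) and Lemma 2.7, the sequence $\{x_n^{(l)}\}$ generated with $T_l$ tends to $p_l$. Choose $m_l>m_{l-1}$ with $\|x^{(l)}_{m_l}-p_l\|<1/8$, and set $c_{l+1}=\min\{c_l/2,1/(48m_l)\}$.

The uniform limit $T=\lim T_l$ is nonexpansive and fixes $0$. Since $\operatorname{diam}C_1<3$,
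$$\sup_{x\in C_1}\|Tx-T_lx\|\le6c_{l+1}\le\frac1{8m_l}.$$
Each step of (18) is nonexpansive, so the sequence generated with $T$ satisfies $\|x_{m_l}-x_{m_l}^{(l)}\|\le1/8$. The first coordinates of the $x_{m_l}$ are then alternately below $-1/4$ and above $1/4$. This contradicts (c).

*Step 4.* We show that (c) forces $\{s_n\}$ to converge.

Let $\Lambda=\sup s_n<\infty$. Take reduced data on the segment $C_1=[0,\Lambda+1]$ of a coordinate axis, with $T=I$, $Sx=\min\{x+1,\Lambda+1\}$, and $x_0=0$. By induction, $0\le x_n\le s_n$ and $x_{n+1}=(1-\alpha_n)(x_n+\beta_n)$. Thus
$$s_{n+1}-x_{n+1}=(1-\alpha_n)(s_n-x_n)+\alpha_n\beta_n.\tag{21}$$
Lemma 2.2 gives $s_n-x_n\to0$. Since $\{x_n\}$ converges, so does $\{s_n\}$. □

**Remark 3.1** Condition (5) gives $s_n\to0$. Moreover, the constant $\nu=1-\sqrt{1-\mu(2\eta-\mu k^2)}$ of [23, Lemma 2.8] is at most $\mu\eta$. So Theorem 3.1 contains [23, Theorem 3.1], read with the restriction $\lambda_i<2\xi_i$ used in its proof.

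The ratio $\beta_n/\alpha_n$ need not converge. For example, $\alpha_n=1/(n+2)$ and $\beta_n=\alpha_n(1+\frac12\sin\sqrt n)$ have bounded variation, and
$$s_n=\frac1{n+1}\sum_{j<n}\Bigl(1+\tfrac12\sin\sqrt j\Bigr)\to1.$$

The mapping $T$ in Step 3 changes its preferred direction infinitely often. We now show that definable data allow convergence under the much weaker condition

(P) *for every $g\in\mathcal G$ with $g(t)=O(t)$ as $t\downarrow0$, the sequence $g(\beta_n)/\alpha_n$ has a limit in $[0,\infty]$.*

**Theorem 3.2** *Let the data be definable, and hence finite-dimensional. Assume (R) and (P), and let $\{x_n\}$ be generated by (4).*

(a) *If $\{x_n\}$ is bounded, it converges to a point of $\Theta$. This point lies in $\Omega$ when $\beta_n/\alpha_n\to\infty$.*

(b) *If $\Omega$ is nonempty and bounded, in particular if $\Theta$ is bounded, then $\{x_n\}$ converges.*

(c) *Suppose that $\beta_n/\alpha_n\to\infty$ and that $g(\beta_n)/\alpha_n\to0$ for every $g\in\mathcal G$ with $g(t)=o(t)$. Then $\{x_n\}$ converges if and only if $\Omega\ne\emptyset$, and its limit is $w_\infty$.*

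*Proof* By (P) with $g(t)=t$, the ratio $\beta_n/\alpha_n$ has a limit. If it is finite, Theorem 3.1 applies. So assume that $\beta_n/\alpha_n\to\infty$. By Lemma 2.7, if $\{x_n\}$ converges, then its limit lies in $\Omega$.

If $g\in\mathcal G$ is not $O(t)$, then $g(t)/t\to\infty$ by (B1), and so $g(\beta_n)/\alpha_n\to\infty$. Hence $g(\beta_n)/\alpha_n$ has a limit for *every* $g\in\mathcal G$. Let $\mathbb B$ and $\pi$ be as in Sect. 2, and put $\pi_n=\pi(\alpha_n,\beta_n)$ for large $n$.

*Step 1.* We show that if $\{\pi_n\}$ is bounded, then $\{\pi_n\}$ and $\{x_n\}$ converge to the same point.

*Case 1: $g(\beta_n)/\alpha_n$ has a finite positive limit for some $g\in\mathcal G$.* After rescaling $g$, the limit is $1$. By (B1), $g(t)\to0$, so the definable curve $t\mapsto\pi(g(t),t)$ exists for small $t$. Put $q_n=\pi(g(\beta_n),\beta_n)$. The contraction property and (10), applied at $\pi_n$, give
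$$\|q_n-\pi_n\|\le\frac{M|g(\beta_n)-\alpha_n|}{\kappa g(\beta_n)}\to0.$$
Thus $\{q_n\}$ is bounded. By (B1) and the monotonicity of $\{\beta_n\}$, each of its coordinates is eventually monotone. Therefore $\sum\|q_{n+1}-q_n\|<\infty$, and $\{q_n\}$ converges. Lemma 2.5 gives
$$\|x_{n+1}-q_{n+1}\|\le(1-\kappa\alpha_n)\|x_n-q_n\|+o(\alpha_n)+\|q_{n+1}-q_n\|.$$
By Lemma 2.2, $x_n-q_n\to0$.

*Case 2: all the limits are $0$ or $\infty$.* For each $g\in\mathcal G$, the sign of $\alpha-g(\beta_j)$ is then the same for all large $j$ and all $\alpha\in[\alpha_j/2,2\alpha_j]$.

Let $w$ be a cluster point of $\{\pi_n\}$ and let $\delta>0$. The definable set
$$X=\{(\alpha,\beta):\|\pi(\alpha,\beta)-w\|<\delta\}$$
contains $(\alpha_j,\beta_j)$ for infinitely many $j$. By (B2), it contains $(\alpha,\beta_j)$ for all large $j$ and all $\alpha\in[\alpha_j/2,2\alpha_j]$. Since $\delta$ is arbitrary,
$$\sup_{\alpha_j/2\le\alpha\le2\alpha_j}\|\pi(\alpha,\beta_j)-w\|\to0.\tag{22}$$
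In particular $\pi_n\to w$, and Lemma 2.9 applies.

Fix $\varepsilon\in(0,1/(2\ell)]$. By (15) and (22), $\max_{j\in J_n}\|\zeta_j-w\|\to0$. By (17), the total variation of $(\zeta_j)_{j\in J_n}$ also tends to zero. Iterating (16) therefore gives, uniformly for $n\le j\le n^*$,
$$\|x_j-w\|\le\|x_n-w\|\prod_{i=n}^{j-1}(1-\kappa\alpha_i)+3M\varepsilon^2+o(1).$$
For $j=n^*$ the product is at most $e^{-2\kappa\varepsilon/3}$. Applying this estimate on consecutive blocks yields
$$\limsup_{n\to\infty}\|x_n-w\|\le\frac{3M\varepsilon^2}{1-e^{-2\kappa\varepsilon/3}}+3M\varepsilon^2.$$
The right side tends to zero with $\varepsilon$, so $x_n\to w$.

*Step 2.* We prove (a).

Take for $\mathbb B$ a ball containing $\{x_n\}$. Then $\pi_n\in\mathbb B$, and Step 1 applies. In the remaining steps we take $\mathbb B=H_1$.

*Step 3.* We prove (b) by showing that $\{\pi_n\}$ is bounded.

Choose $p\in\Omega$ and $\varrho>\|Dp\|/\kappa$ such that $\Omega$ lies in the open ball of radius $\varrho$ about $p$. Suppose that $\|\pi_n-p\|>\varrho$ along a subsequence. Let $q_n$ be the point of the segment $[p,\pi_n]$ at distance $\varrho$ from $p$, and put $V_n=I-\Phi_{\alpha_n,\beta_n,r}$.

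Since $V_n$ is monotone and $V_n\pi_n=0$, we have $\langle V_nq_n,q_n-p\rangle\le0$. Hence $\|q_n-V_nq_n-p\|\ge\|q_n-p\|$. Moreover, by (7) and (9),
$$\tfrac12\|V_nq_n-V_np\|^2\le\langle V_nq_n-V_np,q_n-p\rangle\le\varrho\|V_np\|\to0.$$
Thus $V_nq_n\to0$, and Lemma 2.6 applies to $\{q_n\}$.

Pass to a further subsequence with $q_n\to q\in\Theta$. Dividing (13) by $\beta_n$ and using $\alpha_n/\beta_n\to0$ gives $\langle Eq,q-p\rangle\le0$. By Lemma 2.4, $q\in\Omega$. This contradicts $\|q-p\|=\varrho$.

*Step 4.* We prove (c).

We have seen that convergence implies $\Omega\ne\emptyset$. Conversely, let $\Omega\ne\emptyset$. By Step 1, it suffices to show that $\pi_n\to w_\infty$. We first record the iterated limits, which are of the classical type considered in [15].

For fixed $\sigma>0$, $p\in\Theta$, and small $t$, Lemma 2.5 gives
$$\|\pi(t/\sigma,t)-p\|\le(\|Dp\|+\sigma\|Ep\|)/\kappa.$$
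By Lemma 2.6, every cluster point as $t\downarrow0$ solves (8). So $\pi(t/\sigma,t)\to w_\sigma$.

Next, for $p\in\Omega$, (8) and the monotonicity of $E$ give
$$\langle Dw_\sigma,w_\sigma-p\rangle\le-\sigma\langle Ep,w_\sigma-p\rangle\le0.\tag{23}$$
Thus $\{w_\sigma\}$ is bounded. Dividing (8) by $\sigma$ shows that its cluster points as $\sigma\to\infty$ lie in $\Omega$. By (23), they all equal $w_\infty$.

Now fix $\delta>0$. Apply (B2) to $X=\{(\alpha,\beta):\|\pi(\alpha,\beta)-w_\infty\|<\delta\}$, obtaining $g_1,\dots,g_m$, and let $c_i=\lim_{t\downarrow0}g_i(t)/t\in[0,\infty]$. Choose $\sigma$ so large that $\|w_\sigma-w_\infty\|<\delta$ and $1/\sigma<c_i$ whenever $c_i>0$. Then $(t/\sigma,t)\in X$ for small $t$.

For small $t$ and large $n$, the numbers $t/\sigma-g_i(t)$ and $\alpha_n-g_i(\beta_n)$ are both positive if $c_i=0$, and both negative if $c_i>0$. Hence $(\alpha_n,\beta_n)\in X$ for large $n$. This proves that $\pi_n\to w_\infty$. □

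Under (R), condition (P) is also necessary, in every o-minimal structure.

**Theorem 3.3** *Assume (R), and suppose that (P) fails. Then there are definable data with $H_1=\mathbb R^2$ for which $\Theta$ is a compact segment and the sequence generated by (4) is bounded but does not converge.*

*Proof* Choose $g\in\mathcal G$ with $g(t)=O(t)$ such that $t_n=g(\beta_n)/\alpha_n$ has no limit in $[0,\infty]$. Fix a finite $\Lambda>\liminf t_n$. Then $\min\{t_n,\Lambda\}$ does not converge.

If $\lim_{t\downarrow0}g(t)/t>0$, we may take $g(t)=t$ from the start. Otherwise $g(t)=o(t)$. In that case $g'$ is monotone near $0$ by (B1), and its limit at $0$ is zero. Since $g>0$, the derivative is nondecreasing there. Restrict $g$ to a small interval $(0,\delta]$, continue it along its tangent at $\delta$, put $g(0)=0$, and extend it evenly. This gives a definable convex $C^1$ function on $\mathbb R$ and changes only finitely many $t_n$.

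*Step 1.* We construct reduced data on $C_1=\mathbb R^2$ such that $\Theta=[0,\Lambda]\times\{0\}$, the iterates from $x_0=0$ are bounded, and, with $\mathbb B=\mathbb R^2$,
$$\pi(\alpha,\beta)=\bigl(\min\{g(\beta)/\alpha,\Lambda\},0\bigr)+o(1)\quad\text{as }(\alpha,\beta)\to(0,0).\tag{24}$$

If $g(t)=t$, take $Sx=x+(1,0)$ and let $T$ be the projection onto $[0,\Lambda]\times\{0\}$. The iterates are bounded, and $\pi(\alpha,\beta)=(1-\alpha)(\min\{\beta/\alpha,\Lambda\},0)$.

In the other case, put
$$K=\{(u,v):u+g(v)\le0\},\qquad Z=[0,\Lambda]\times[-1,1],$$
and take $Sx=x+(0,1)$ and $T=P_Z(I-P_K)$. The iterates are bounded because $Z$ is. The normal cone to $K$ at $(-g(v),v)$ is the ray generated by $(1,g'(v))$. The two factors of $T$ are firmly nonexpansive and both fix $0$, so
$$\mathrm{Fix}(T)=Z\cap P_K^{-1}(0)=[0,\Lambda]\times\{0\}.$$

For $v\ge0$, let $\lambda(v)\ge0$ be the unique solution of
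$$\alpha\min\{\lambda,\Lambda\}+\max\{\lambda-\Lambda,0\}=g(v).\tag{25}$$
It depends continuously on $v$. By the intermediate value theorem there is $v\in(0,\beta]$ such that, with $\lambda=\lambda(v)$,
$$v+\alpha\lambda g'(v)=\beta.\tag{26}$$
By (25), $\lambda\le\Lambda+g(\beta)$. Hence $\lambda g'(v)\to0$ as $\beta\to0$, uniformly in $\alpha$.

Put $x=(1-\alpha)(\min\{\lambda,\Lambda\},\lambda g'(v))$. Equations (25) and (26) say that
$$x+(0,\beta)=(-g(v),v)+\lambda(1,g'(v)).$$
Thus $(I-P_K)(x+(0,\beta))=\lambda(1,g'(v))$. For small $\beta$ it follows that $(1-\alpha)T(x+(0,\beta))=x$, that is, $x=\pi(\alpha,\beta)$.

Finally, (25) gives $\min\{\lambda,\Lambda\}=\min\{g(v)/\alpha,\Lambda\}$, while convexity and (26) give
$$0\le g(\beta)-g(v)\le g'(\beta)(\beta-v)\le\alpha(\Lambda+g(\beta))g'(\beta)^2.$$
This proves (24).

*Step 2.* We show that $\{x_n\}$ does not converge.

Suppose that $x_n\to w$, and let $\bar w$ be the first coordinate of $w$. By (24), Lemma 2.9 applies. Fix $\varepsilon\in(0,1/(2\ell)]$; the constants $M$ below do not depend on it. Squaring (16) gives, for large $n$ and $j\in J_n$,
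$$\kappa\alpha_j\|x_j-\zeta_j\|^2\le\|x_j-\zeta_j\|^2-\|x_{j+1}-\zeta_j\|^2+M\varepsilon\alpha_j.$$
The sum over $J_n$ of the differences of squares on the right equals
$$\|x_n-w\|^2-\|x_{n^*}-w\|^2+2\sum_{j\in J_n}\bigl\langle(x_{j+1}-w)-(x_j-w),\zeta_j-w\bigr\rangle.$$
The points $\zeta_j$ are bounded, and by (17) so is their variation on $J_n$. Since $x_j\to w$, summation by parts shows that this expression tends to zero.

By (15), for every large $n$ there is therefore $j\in J_n$ with $\|x_j-\zeta_j\|^2\le M\varepsilon$. By (24), this index satisfies
$$\bigl|\min\{g(\beta_j)/\alpha_n,\Lambda\}-\bar w\bigr|\le M\sqrt\varepsilon.\tag{27}$$
Since $g(\beta_n)\ge g(\beta_j)$, we obtain $\min\{t_n,\Lambda\}\ge\bar w-M\sqrt\varepsilon$ for all large $n$.

For $i$ in the next block $J_{n^*}$, we have $g(\beta_i)\le g(\beta_j)$ and, for large $n$,
$$\alpha_n/\alpha_i\le(1+\ell\varepsilon+\ell\alpha_n)(1+\ell\varepsilon)\le1+M\varepsilon.$$
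So (27) gives $\min\{t_i,\Lambda\}\le(1+M\varepsilon)(\bar w+M\sqrt\varepsilon)$. Consecutive blocks cover all large $i$. Letting $\varepsilon\downarrow0$, we conclude that $\min\{t_n,\Lambda\}\to\bar w$, a contradiction. □

**Corollary 3.1** *Assume (R). Every bounded sequence generated by (4) from finite-dimensional semialgebraic data converges if and only if*
$$\lim_{n\to\infty}\beta_n^\theta/\alpha_n\ \text{ exists in }[0,\infty]\text{ for every rational }\theta\ge1.$$
*Moreover, the single choice $\alpha_n=1/(n+3)$, $\beta_n=\ln(n+3)/(n+3)$, $r_n=r>0$ gives $x_n\to w_\infty$ for all such data with $\Omega\ne\emptyset$.*

*Proof* A positive semialgebraic function is asymptotic at $0$ to $ct^\theta$ with $c>0$ and $\theta$ rational [20], and each such power is semialgebraic. Apply Theorems 3.2 and 3.3. □

**Corollary 3.2** *Let $\alpha_n=(n+2)^{-a}$, $\beta_n=(n+2)^{-b}$, and $r_n=r>0$, where $0<a\le1$ and $b>0$.*

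(a) *For all admissible data, $x_n\to w_0$ strongly if $b>a$, and $x_n\to w_1$ strongly if $b=a$.*

(b) *If $b<a$, then (4) diverges for some admissible data on a compact subset of the plane. It converges to a point of $\Omega$ for all data that are definable in some o-minimal structure and have $\Omega$ nonempty and bounded.*

*Proof* Part (a) and the first assertion of (b) follow from Theorem 3.1. For the last assertion, (R) holds and $\alpha_n=\beta_n^\theta$ with $\theta=a/b$. For $g\in\mathcal G$, the definable function $tg'(t)-\theta g(t)$ has constant sign near $0$. So $g(t)/t^\theta$ is monotone there, and (P) holds. Apply Theorem 3.2. □

**Remark 3.2** The limit in Corollary 3.2(b) need not be $w_\infty$. Use the data from the proof of Theorem 3.3 with $g(t)=t^\theta$ near $0$, where $\theta\in(1,a/b)$ is rational. Then $\Omega=[0,\Lambda]\times\{0\}$ and $w_\infty=0$. By (24) and Step 1 of the proof of Theorem 3.2, however, $x_n\to(\Lambda,0)$. Thus Theorem 3.2 covers cases that no theorem with the conclusion $x_n\to w_\infty$ can cover.

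**Remark 3.3** Theorem 3.2(b) fails in infinite dimensions, even for affine data, whenever $\{s_n\}$ is unbounded. Take reduced data on $C_1=\ell^2$ with $x_0=0$, $Sx=x+c$, and $T$ diagonal with entries $1-1/j$. Then $\Theta=\Omega=\{0\}$, and $x_n=L_nc$ for bounded diagonal operators $L_n$. The diagonal entries of $L_n$ tend to the number $\tilde s_n$ defined by $\tilde s_0=0$ and $\tilde s_{n+1}=(1-\alpha_n)(\tilde s_n+\beta_n)$. As in (21), $s_n-\tilde s_n\to0$, so $\sup\|L_n\|=\infty$. By the uniform boundedness principle, $\{x_n\}$ is unbounded for some $c$.

## 4 Conclusion

We have replaced the assumption $\beta_n/\alpha_n\to0$ for algorithm (4) by two exact criteria. Under (i) and (ii), strong convergence for all admissible Hilbert space data is equivalent to convergence of the scalar sequence (14). Under (R), convergence of all bounded iterative sequences for finite-dimensional definable data is equivalent to (P). The second criterion allows $\beta_n/\alpha_n\to\infty$, and in that regime the limit is a common solution of Problems 1–3 whenever one exists. We do not claim that the regularity conditions (ii) and (R) are themselves the weakest possible.
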